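# Long-Run Exactness of Pairwise Counterfactual Bounds Is Undecidable: Hidden Automata and Irrelevant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a pairwise counterfactual bound is sharp can be decided at any given horizon. We prove that it cannot be decided in the limit. The result holds for time-homogeneous Markov chains with a fixed number of states, bounded mixing time, two starting states and a binary outcome. The two worlds never interact, and only their coupling is unknown. In our instances the pairwise lower bound on the probability of benefit tends to zero geometrically. The sharp bound either tends to zero or stays above an absolute constant, and no algorithm tells which. An analogous statement holds for the upper bound after one intervention in an irreducible chain. Long-run sharp bounds are therefore uncomputable, and no checkable system of certificates is complete for them. The proof stores a probabilistic automaton in the difference between the worlds and uses marginal constraints alone to penalize every departure from it. We also show that the gap depends entirely on the choice of state: appending independent noise to the state makes the pairwise bound sharp. At horizon $n$, the worst case requires $2^{\Theta(n)}$ bits.

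## 1 Introduction

A transition matrix determines the law of each counterfactual trajectory and leaves their joint law open. The sharp bound on a joint event optimizes over response mechanisms shared by all states. The pairwise bound lets each pair of states choose its own coupling, and dynamic programming computes it. We study two questions: *can one tell whether the pairwise bound becomes sharp as the horizon grows, and what must be added to a model to make it sharp?*

Anonymous (2027) decides exactness one horizon at a time, in polynomial time at fixed state count. That paper also compresses the sharp bound for a structured three-state class. Finite-horizon sharp bounds are computable in general (Zhang et al., 2022; Duarte et al., 2024), and the long-run pairwise problem is an average-cost Markov decision process (O'Connor et al., 2022). One might therefore expect a rapidly mixing chain to have a computable long-run sharp bound. This expectation is false.

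A small example shows the obstruction. Give each world a color in $\mathbb F_3$, to which it adds a fair bit. Suppose all six pairs of unequal colors are occupied and must remain unequal. A shared mechanism must then add the same bit to every color in both worlds, so equal colors remain equal. The pairwise relaxation separates equal colors at no cost. We build a chain in which a shared mechanism can also separate them almost freely, but only by supplying a good word to a probabilistic automaton.

**Two results.** Theorem 1 shows that asymptotic exactness is undecidable, with a constant gap, for both sustained and one-time treatments. Theorem 4 shows that noise irrelevant to dynamics and outcomes always restores exactness, and that the number of bits needed is exponential in the horizon. An improvement on the pairwise bound thus relies on knowing the state description exactly. Even with that knowledge, its long-run size cannot be computed.

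## 2 Shared mechanisms at an unbounded horizon

**Sharp value.** Let $P$ be a rational stochastic matrix on a finite set $S$. A *mechanism* is a sequence of independent random maps $F_t:S\to S$ with $\Pr(F_t(x)=x')=P(x,x')$. Their laws may vary with $t$. The entrance $(X_0,Y_0)$ has a given rational law, independent of the maps, and
$$X_{t+1}=F_t(X_t),\qquad Y_{t+1}=F_t(Y_t).$$
This is the same-action model with untied laws of Anonymous (2027), here with time-homogeneous marginals. For a rational cost $g$, put $V_n=\min \mathbb E\,g(X_n,Y_n)$ over mechanisms. The objective is affine in each law separately. Its minimum is attained at vertices of rational polytopes, so $V_n$ is a computable rational.

**Pairwise value.** Set $\phi_0=g$ and
$$\phi_{k+1}(x,y)=\min_\pi\sum_{x',y'}\pi(x',y')\,\phi_k(x',y').\tag{1}$$
Here $\pi$ couples $P(x,\cdot)$ with $P(y,\cdot)$ and is diagonal when $x=y$. Then $V_n^{\rm pair}=\mathbb E\,\phi_n(X_0,Y_0)\le V_n$. It is the least cost for a controller who sees the current pair before choosing each coupling.

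**Probability of benefit.** For $h:S\to\{0,1\}$, benefit is the event $\{h(X_n)=1,\ h(Y_n)=0\}$. Write $L_n,U_n$ for the sharp lower and upper bounds on its probability, and $L_n^{\rm pair},U_n^{\rm pair}$ for the pairwise bounds. All four lie in $[0,p_n]$, where $p_n=\Pr(h(X_n)=1)$.

## 3 Asymptotic exactness is undecidable

**Theorem 1 (Undecidable exactness).** *There are an integer $N$ and a rational $\varepsilon\in(0,1)$ for which both promise problems below are undecidable. The input is a rational chain with at most $N$ states, two starting states and a binary outcome. Put $\theta_n=\varepsilon^{-1}(1-\varepsilon)^n$.*

*(a) Sustained treatment. The chain consists of two closed irreducible aperiodic classes, one containing each starting state, and $L_n^{\rm pair}\le\theta_n$. Decide whether*
$$L_n\to0\qquad\text{or}\qquad L_n\ge\varepsilon\ \text{ for all } n\ge2.$$

*(b) One-time treatment. The chain is irreducible and aperiodic, and $p_n-U_n^{\rm pair}\le\theta_n$. Decide whether*
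$$p_n-U_n\to0\qquad\text{or}\qquad p_n-U_n\ge\varepsilon\ \text{ for all } n\ge2.$$

*In both problems one may also assume that the $n$-step law from every state is within total variation $\theta_n$ of the stationary law of its class.*

Part (a) compares two policies, each inducing an ergodic chain. Part (b) concerns the upper bound because, in a single ergodic chain, coalescence always gives $L_n\to0$.

**Corollary 2 (No approximation, truncation or complete certification).** *The following hold for the instances in (a), and likewise for (b).*

1. *No algorithm approximates $\liminf_n L_n$ within $\varepsilon/3$.*
2. *Among instances with $L_n\to0$, no computable function of the input bounds the first $n\ge2$ with $L_n<\varepsilon$.*
3. *Every sound, algorithmically checkable proof system fails to prove $L_n\not\to0$ for some instance with $L_n\ge\varepsilon$ at all $n\ge2$.*

*Proof.* An algorithm as in 1 would decide the promise problem. So would a bound as in 2, since each $L_n$ is computable. If 3 failed, we could search in parallel for a proof and for an $n\ge2$ with $L_n<\varepsilon$. ∎

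In particular, no computable hierarchy of valid relaxations converges to the long-run sharp bound on every model.

**A simulation theorem.** Consider a probabilistic automaton with states $Q$, alphabet $\Sigma$, rational stochastic matrices $M_a$, initial state $q_0$, and two further states $\mathrm{acc},\mathrm{rej}$. Let $A(\omega)$ and $R(\omega)$ be the probabilities of these two states after the word $\omega$.

Call the automaton *marked* if $A+R$ is not identically zero, and is positive only on words that begin with a letter $\triangleright$, end with a letter $\triangleleft$, and contain neither elsewhere. Its *defect* is
$$\varrho=\inf_{\omega:\,A(\omega)+R(\omega)>0}\frac{R(\omega)}{A(\omega)+R(\omega)}.$$

**Theorem 3 (Simulation by marginal constraints).** *From a marked automaton one can compute a chain with either class structure in Theorem 1, two starting states and a binary function $H$ such that, for $g(x,y)=H(x)H(y)$,*
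$$c\varrho\le V_n\quad(n\ge2),\qquad \limsup_n V_n\le\varrho,\qquad V_n^{\rm pair}\le C(1-c)^n.\tag{2}$$
*The distance to stationarity is at most $C(1-c)^n$. The constants $c,C>0$ and a bound on the state count depend only on $|Q|$ and $|\Sigma|$.*

*Proof of Theorem 1.* Rote (2024, Theorem 1(a)) proves the following problem undecidable. Given four rational stochastic $7\times7$ matrices, a rational initial distribution $\pi_0$ and an accepting state, does some word have acceptance probability $p(\omega)>1/7$?

Add letters $\triangleright,\#,\triangleleft$ and states $q_0,\mathrm{ref},\mathrm{acc},\mathrm{rej},\mathrm{sink}$, with these transitions.

- From $q_0$, the letter $\triangleright$ leads to $\mathrm{ref}$ or to $\pi_0$, each with probability $1/2$.
- From the old accepting state, $\#$ leads to $\pi_0$ and $\triangleleft$ leads to $\mathrm{acc}$.
- The old letters fix $\mathrm{ref}$. With probability $1/7$, $\#$ fixes it. With probability $1/7$, $\triangleleft$ sends it to $\mathrm{rej}$.

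All unspecified mass goes to the sink. This marked automaton has 12 states and 7 letters. On $\triangleright\omega_1\#\cdots\#\omega_k\triangleleft$ it has
$$A=\tfrac12\prod_i p(\omega_i),\qquad R=\tfrac12\,7^{-k}.$$
If some $p(\omega)>1/7$, repeating $\omega$ gives $\varrho=0$. Otherwise $\varrho\ge1/2$.

Apply Theorem 3. For (a), take $h=H$ on the class of $X_0$ and $h=1-H$ on the class of $Y_0$, so that $L_n=V_n$. For (b), take $h=H$, so that $U_n=p_n-V_n$. The same identities hold for the pairwise values. All constants are now absolute. ∎

Three ideas give Theorem 3. Appendices A–C contain the proof.

**Store the computation in a difference.** The worlds hold registers whose difference encodes the automaton's state. Each register is split into uniform shares, one per letter. The coupling determines which share carries the difference, so it selects a letter without changing either world's law. Acceptance makes the colors unequal, and rejection makes them equal. Equal colors incur cost.

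**Make the mechanism blind.** A mechanism may use any maps with the right marginals. It might try to read the encoded state, forge it or desynchronize the worlds. Random tests and a decoy coordinate ensure that each such attempt makes some unequal colors equal with comparable probability.

**Keep damage from being repaired.** Each world is ergodic, so neither can record a violation permanently. We instead examine the last time window containing a constant amount of deviation. That window creates a constant amount of damage, and the deviations within it are too few to repair all of it.

## 4 A boundary when the state carries irrelevant noise

Let $g\ge0$ have zero diagonal. The *$M$-refinement* of $P$ is the chain on $S\times[M]$ with transition probabilities $P(x,x')/M$. Its second coordinate, the *tag*, is fresh uniform noise that affects neither transitions nor cost.

Each initial tag is uniform given $(X_0,Y_0)$. The joint law of the two initial tags is unknown, like the mechanism. Let $V_n^{(M)}$ be the minimum cost over both unknowns. Then
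$$V_n^{\rm pair}\le V_n^{(M)}\le V_n.$$
The right inequality holds because a mechanism may ignore the tags. The left holds because $\phi_{n-t}(X_t,Y_t)$ is a submartingale: use (1) off the diagonal, and $\phi_k\ge0=\phi_k(x,x)$ on it.

**Theorem 4 (Noise needed for exactness).**

*(i) If $D\ge2$ is a common denominator of $P$, then $V_n^{(M)}=V_n^{\rm pair}$ for $M=(D!)^{(D^n-1)/(D-1)}$.*

*(ii) There is a fixed 160-state chain, with a fixed entrance and a $\{0,1\}$-valued cost, for which equality at horizon $n=2k+2$, $k\ge3$, requires $\log_2M\ge5\cdot2^{k-3}+2$.*

Thus the pairwise bound is the best bound valid under every such refinement. Appendix D gives the proof. The tags secret-share a tree automorphism that encodes all future couplings, and the lower bound forces them to distinguish the elements of a self-similar group.

## 5 Related work and scope

**Counterfactual bounds.** Response-function optimization goes back to Balke & Pearl (1994), and bounds on benefit to Tian & Pearl (2000). Haugh & Singal (2023) optimize shared responses in dynamic models. Qi & Xiong (2026) obtain closed forms for two stages and three intermediate states. The closest work is Anonymous (2027), whose hardness result is one-step NP-hardness with a growing state count. These results all concern a given horizon.

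**Automata and blind control.** Long-run control without observations is undecidable in general (Madani et al., 2003). Amplifying a threshold by repeated trials is standard (Condon & Lipton, 1989; Gimbert & Oualhadj, 2010). Such reductions prescribe the controller's actions, whereas we may prescribe only marginals and must allow every compatible random map. Chatterjee et al. (2024) show that the value of an ergodic blind problem can be approximated. Their hypothesis concerns the controlled process. Theorem 1 shows that ergodicity of both marginals does not replace it.

**Borrowed devices.** Running an automaton on additive shares of its state vector follows Dolev et al. (2013). The group masking in Theorem 4 is in the style of Kilian (1988). Its effect parallels the realization of locally consistent marginals on graph covers (Vontobel, 2013).

**Scope.** Our $N$ is very large and $\varepsilon$ very small. The construction uses zero transition probabilities and untied laws, and it does not settle the three-state case. Theorem 4(ii) concerns exact equality and does not bound the size of the gap.

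## A The chain

Fix a marked automaton and put $\gamma=2^{-16}$. In Appendices A–C, the positive constants $c,C$ depend only on $|Q|,|\Sigma|$ and may change from line to line.

Every state has a *role* $r\in\{0,1\}$, a *color* $w\in\mathbb F_3=\{0,1,2\}$, and a *label* recording its position in the procedure below. Role and color change only where stated.

### A.1 Rest and readout

There are six *resting* states $(w,r)$, all labelled Rest. The worlds start at $X_0=(0,0)$ and $Y_0=(0,1)$.

From rest, the chain enters the program at Start with probability $\gamma$, and enters the readout with probability $\gamma$. In variant (b) only, it also *flips* with probability $\gamma$: it changes role, spends one step at the label Wait, and then enters the program at Halt. Otherwise it stays in place.

The readout lasts two steps. Its first state, labelled Read1, holds a uniform $J\in\{0,1,2\}$. Its second, labelled Read2, holds a bit $o$ that equals 1 with probability
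$$\alpha=\frac{2J+\mathbf 1\{J=w\}}6\quad(r=0),\qquad \alpha=\frac{2J+\mathbf 1\{J\ne w\}}6\quad(r=1).\tag{3}$$
The chain then returns to rest. Neither $J$ nor $o$ is part of the label. Put $o=0$ in all other states. Define $H=o$ in role 0 and $H=1-o$ in role 1.

### A.2 The program

Each instruction takes one step and is followed by three *checks*. At a check, with probability $3/4$ the chain *stops*: it discards its registers and rests at its current color. Otherwise it adds 1 to $w$ and proceeds. Passing all three checks leaves $w$ unchanged.

A *public draw* from a list of $k$ options uses $k-1$ coin instructions with fixed rational biases. The first success selects the option, and the last option is selected if all fail. Options of probability zero remain on the list. Each coin instruction appends its bit to a buffer and adds the bit to $w$. A final deterministic instruction subtracts the buffered bits from $w$, clears the buffer and performs the selected option.

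The label of a program state consists of its position in the program, including which check is pending, and its buffer. A *private draw* takes one instruction and does not affect the label.

Put $I=Q\sqcup\{*_0,*_1\}$. The registers are $s\in\mathbb F_3^I$ and $u\in\mathbb F_2^Q$. Let $Z$ be the additive group of triples $(w,s,u)$, and write $e_i$ for unit vectors.

- **Start.** Publicly draw a uniform permutation $\sigma$ of $\mathbb F_3$. Set $w\leftarrow\sigma(w)$, then $s\leftarrow we_{q_0}$ and $u\leftarrow re_{q_0}$.
- **Mask.** Publicly draw a uniform $(b,\mu)\in\{0,1\}\times Z$. Add $we_{*_b}$ to $s$, then add $\mu$ to $(w,s,u)$.
- **Split.** Privately replace $s$ by a uniform family $(s^a)_{a\in\Sigma}$ with sum $s$. Independently do the same for $u$.
- **Branch.** Publicly draw the following independent objects: a uniform choice among *test, continue, accept, reject*; states $\delta_a(q)\sim M_a(q,\cdot)$ for all $a,q$; and a uniform *test form* $\ell$ from the list
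$$s^a_i,\qquad s^a_i+s^{a'}_{i'}\quad(a\ne a',\ i,i'\in I).$$
On *test*, add the value of $\ell$ to $w$ and go to Halt. Otherwise set
$$s\leftarrow\sum_{a\in\Sigma,\,q\in Q}s^a_qe_{\delta_a(q)},\qquad u\leftarrow\sum_{a\in\Sigma,\,q\in Q}u^a_qe_{\delta_a(q)},$$
and go to Mask, Accept or Reject, respectively. Discard the shares.
- **Accept.** Privately draw a fair $\beta\in\{0,1\}$. Set $w\leftarrow w-s_{\rm acc}+\beta$ and go to Halt.
- **Reject.** Set $w\leftarrow w-s_{\rm rej}$ and go to Halt.
- **Halt.** Do nothing and go to Halt.

The state space consists of the states reachable from rest. Its size is bounded in terms of $|Q|,|\Sigma|$.

A *round* consists of Mask, Split and Branch, with their checks. All rounds have the same duration $T$. Let $K$ be $T+10$ plus the duration of Start.

From any state, within a bounded number of steps and with probability at least $c$, the chain can reach any specified resting state of its role. In variant (b) it can reach all six. Resting states have holding probability at least $1-3\gamma$. This gives the two class structures, and Doeblin's argument gives the mixing bound in Theorem 3.

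## B Mechanisms giving the upper bounds

**The honest mechanism.** Fix letters $a_0,a_1,\ldots$. At time $t$, all states with the same label use the same move from rest, the same $J$, the same coin bit and the same stopping decision. The remaining draws are coupled as follows.

- In the readout, $o=\mathbf 1\{U\le\alpha\}$ for a common uniform $U\in[0,1]$.
- At Split, all states receive the same uniform shares for the letters $a\ne a_t$. The shares for $a_t$ complete the sums.
- At Accept, $\beta$ is a common fair bit plus $u_{\rm acc}$, modulo 2.

Every row has its prescribed law. The worlds always have equal labels and opposite roles. By induction, at the start of every round, and at Accept and Reject,
$$s_X-s_Y=(w_X-w_Y)e_q,\qquad u_X+u_Y=e_q.$$
Here $q$ is the automaton's state after the letters supplied at the Split steps since Start.

Call Accept with $q=\mathrm{acc}$, or Reject with $q=\mathrm{rej}$, a *hit*. An accepting hit makes the colors unequal, and a rejecting hit makes them equal. Every other step multiplies their difference by $\pm1$. By (3), the role-0 threshold exceeds the role-1 threshold only if both colors equal $J$. Hence $H(X_n)H(Y_n)=1$ requires equal colors.

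**Sharp value.** Take $\omega$ with $A(\omega)+R(\omega)>0$. Let $a_t$ be its letter in position $\lfloor t/T\rfloor\bmod|\omega|$. Each visit to the program reads a factor of $\omega\omega\cdots$. Since the automaton is marked, a hit requires that factor to be $\omega$.

At each time, accepting and rejecting hits therefore have probabilities in the ratio $A(\omega):R(\omega)$. The law of later hits is the same after either kind. A hit occurs almost surely, and the most recent hit determines whether the colors agree. Thus the probability of equal colors tends to $R(\omega)/(A(\omega)+R(\omega))$. Taking the infimum over $\omega$ gives $\limsup V_n\le\varrho$.

**Pairwise value.** Use $a_t\equiv\triangleright$, so that no hit occurs. Change the coupling at Accept to use opposite bits if the colors agree and equal bits otherwise. This choice depends on the pair, which (1) permits. After the first Accept the colors differ forever. Its waiting time has a geometric tail, so $V_n^{\rm pair}\le C(1-c)^n$.

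## C The lower bound for every mechanism

Fix any mechanism. A *particle* is the trajectory of a state under the maps from some time onward. Conditional on all earlier maps, each particle's next step has law $P$. The estimates in C.1 therefore hold conditionally on the past.

A *joint rest* of two particles is a time when both rest. An unordered pair of resting states is *bad* if the colors agree. It is *good* if both colors and roles differ. The six good pairs are the edges of the hexagon traced by
$$(w,r)\mapsto(w+1,1-r).\tag{4}$$
Program states and Wait are *active*, and other states are *passive*. We repeatedly use that a resting pair stays in place for $K$ steps with probability at least $(1-6\gamma)^K\ge c$.

### C.1 Two-particle estimates

**Lemma 5 (Stopping).**

*(i) A resting particle is away from rest at any given later time with probability at most $12\gamma$.*

*(ii) Suppose one particle is active and another passive. With probability at least $c$, their next joint rest is bad and comes within 6 steps, with no intervening flip.*

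*(iii) The same holds within 8 steps if exactly one of the two is at Wait.*

*Proof.* Each instruction and its checks last at most $2+\frac14+\frac1{16}$ steps in expectation, and are survived with probability $1/64$. Every excursion from rest thus has expected duration at most 4. Excursions begin with probability at most $3\gamma$ per step. This proves (i).

The three checks after an instruction offer all three stopping colors. An active particle therefore stops at the passive particle's color within 6 steps with probability at least $4^{-4}\cdot\frac34$. The passive particle rests within 2 steps. The probability that either leaves rest during the 6 steps is at most $36\gamma<3/1024$. This proves (ii).

For (iii), the particle at Wait is still active two steps later. The other is passive already, or stops within two steps with probability at least $3/4$. Now apply (ii). ∎

**Lemma 6 (Readout).** *If the worlds form a bad pair at time $n-2$, their conditional expected cost at time $n$ is at least $\gamma/18$.*

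*Proof.* If the roles agree, the states coincide. The cost is then at least $7\gamma/18$ in role 0, by (3), and at least $(1-3\gamma)^2$ in role 1.

Otherwise, say $X$ has role 0 and both have color $w$. Put
$$\xi=\Pr(H(X_n)=1\mid X_{n-1}),\qquad \zeta=\Pr(H(Y_n)=0\mid Y_{n-1}).$$
The cost is at least
$$\mathbb E(\xi-\zeta)_+\ge\int_{2w/6}^{(2w+1)/6}\big[\Pr(\xi>x)-\Pr(\zeta>x)\big]\,dx.$$
Moves that do not enter the readout contribute equally to the two probabilities. In the readout, for $x$ inside this interval, $\xi>x$ means $J\ge w$ and $\zeta>x$ means $J>w$. The integrand is therefore $\gamma/3$. ∎

Start two particles from a good pair. A *fault* is a time, no later than their next joint rest, when their labels differ or their colors agree.

**Lemma 7 (Faults create bad pairs).** *For every $m$,*
$$\Pr(\text{fault by time }m)\le C\Pr(\text{the next joint rest is bad and occurs by }m+8).$$

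*Proof.* Just before the first fault, the labels agree and the colors differ. There are five possibilities for the next step.

1. The labels still agree and the colors become equal. Only an instruction can cause this, so both particles are at a check. Both stop with probability at least $1/2$.
2. A coin instruction gives different bits. Since the biases agree, the outcomes $(1,0)$ and $(0,1)$ have equal conditional probability. One of them makes the colors equal, and both particles then stop with probability at least $1/2$.
3. One particle is active and the other passive. Apply Lemma 5(ii).
4. One rests and the other is at Read1. With probability $\gamma$ the first enters the program next, giving case 3.
5. One is at Wait and the other at Start. Apply Lemma 5(iii).

Sum over the time of the first fault. ∎

**Lemma 8 (Spread).** *Suppose the worlds form a good or bad pair at time $\tau-K$. For every good pair $\eta$, with probability at least $c$ their pair at time $\tau$ is either $\eta$ or bad.*

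*Proof.* A bad pair may stay in place. For a good pair, choose a color permutation $\sigma$ taking it to $\eta$. With probability at least $c$, world $X$ enters the program at once, draws $\sigma$, and stops immediately after applying it. Unless a fault occurs, $Y$ does the same and the pair becomes $\eta$. Apply Lemma 7 to the faults, and let the resulting pair stay in place until $\tau$. ∎

### C.2 Six particles force a blind letter

*Trial $\tau$* starts a particle at each of the six resting states at time $\tau$. It ends at the first later time when all six rest. Two particles are *neighbors* if they start at a good pair. The *lead* starts at $(0,0)$.

The trial is *intact* at a given time if all six labels agree and the current colors are the image of the initial colors under one permutation. A *fault of the trial* is a time during it when two neighbors have different labels or equal colors. The first such time is a fault of that pair in the sense of Lemma 7.

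At the start of a round, call the trial *aligned at $q$* if it is intact and $s_p-w_pe_q$ is the same for all six particles $p$. For such a configuration, let $z_p(b,\mu)\in Z$ be the triple that $p$ brings to Split after the common draw $(b,\mu)$. Put $v_b=e_q+e_{*_b}$. For neighbors with $w_p-w_{p'}=\nu\in\{1,-1\}$,
$$z_p(b,\mu)-z_{p'}(b,\mu)=(\nu,\ \nu v_b,\ u_p-u_{p'}).\tag{5}$$

Let $F$ be the realized map at the round's scheduled Split time. For role $r$, it specifies a function $\Phi_r:Z\to\mathbb F_3^{\Sigma\times I}$ giving the shares of $s$. Call $F$ *legal* for the configuration if, for every $(b,\mu)$ and all neighbors $p,p'$, some letter $a$ satisfies
$$\Phi_{r_p}(z_p(b,\mu))-\Phi_{r_{p'}}(z_{p'}(b,\mu))=(w_p-w_{p'})\,e_a\otimes v_b.\tag{6}$$

**Lemma 9 (Blindness).**

*(i) If no letter satisfies (6) for some $b,\mu,p,p'$, then after that draw some test form makes the colors of $p$ and $p'$ equal.*

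*(ii) There is a function $a(F,z,b)$, depending on neither the configuration nor $q$, with the following property. If $F$ is legal, then (6) holds on all six edges with the single letter $a(F,z_{\rm lead}(b,\mu),b)$.*

*Proof.* (i) Divide the left side of (6) by $w_p-w_{p'}$ to obtain a matrix $W$ whose rows sum to $v_b$. The tests multiply the color difference by
$$1+W_{a,i}\qquad\text{or}\qquad 1+W_{a,i}+W_{a',i'}\quad(a\ne a').$$
If none of these vanishes in $\mathbb F_3$, all entries of $W$ are 0 or 1 and at most one row is nonzero. Then $W=e_a\otimes v_b$ for some $a$.

(ii) Fix $p$ and $b$. As $\mu$ varies, $z=z_p(b,\mu)$ ranges over $Z$. Particle $p$ has one neighbor $p'$ for each sign $\nu$. Let $a_\nu(z)$ be the letter on that edge. Let $\Delta\in Z$ have $s$-component $e_{*_{1-b}}-e_{*_b}$ and other components zero.

Replace $b$ by $1-b$, choosing the new mask so that $p'$ has the same triple as before. By (5), $p$ moves to $z+\nu\Delta$. Subtract the two instances of (6) and read column $*_b$. Writing $\psi$ for that column of $\Phi_{r_p}$, we obtain
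$$\psi(z)-\psi(z+\nu\Delta)=\nu\,e_{a_\nu(z)}.\tag{7}$$

Sum (7) for $\nu=1$ at $z$, $z+\Delta$ and $z+2\Delta$. The sum is zero. Three unit vectors over $\mathbb F_3$ sum to zero only if they coincide, so $a_1(z-\Delta)=a_1(z)$. Equation (7) also gives $a_{-1}(z)=a_1(z-\Delta)$.

The two edges at each particle thus carry the same letter, and so all six edges do. Define $a(F,z,b)$ by (7) with role 0 and $\nu=1$, using a fixed default letter when the left side is not a unit vector. ∎

### C.3 Deviation is comparable to damage

Fix a time $m$. Trial $\tau$ is *spoiled* if it fails to be intact at some time during the trial that is at most $m$. Let $f_\tau$ be the probability of this event. Put
$$k_\tau=\sum_{\eta\text{ good}}\Pr(\text{from }\eta\text{ at time }\tau,\text{ the next joint rest is bad and occurs by }m+K).$$

**Proposition 10.** *For every $\tau\le m$, $\ \varrho f_\tau\le Ck_\tau$.*

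*Proof.* **The lead defines an automaton run.** Its $j$th Split, if reached, takes place at a deterministic time $t_j$. Let $z_j$ be its triple there and $b_j$ its preceding decoy bit. Using its own Branch draws, define
$$a_j=a(F_{t_j},z_j,b_j),\qquad q_j=\delta_{a_j}(q_{j-1}).$$
These definitions apply whether or not a fault has occurred. A *hit* now means that the lead executes Accept with $q_j=\mathrm{acc}$ or Reject with $q_j=\mathrm{rej}$.

The probability of surviving the checks does not depend on the values drawn. Condition on the past at the start of round $j$ and on reaching Split. Then $(z_j,b_j)$ is uniform and independent of $F_{t_j}$. The conditional law of $a_j$ is therefore a fixed law $\lambda_j$.

By induction, the probabilities of an accepting and a rejecting hit after round $j$ are
$$\kappa_j\,\mathbb E A(\omega)\quad\text{and}\quad\kappa_j\,\mathbb E R(\omega),\qquad \omega\sim\lambda_1\otimes\cdots\otimes\lambda_j,$$
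with a common survival factor $\kappa_j$. Both kinds of hit are scheduled for the same time. Since $\varrho(A+R)\le R$,
$$\varrho\Pr(\text{hit by }m)\le\Pr(\text{rejecting hit by }m).\tag{8}$$

**Illegal rounds cause faults.** If no fault has occurred, the first round is aligned at $q_0$. By Lemma 9(ii), a round with a legal map and no fault carries alignment at $q_{j-1}$ to alignment at $q_j$.

Call a round *illegal* if it is preceded by no fault or illegal round and its scheduled map is not legal. A trial has at most one illegal round. Condition on the past at its start and on its Split map, and select $b,\mu$ and a test form using Lemma 9(i). The other maps in the round are independent of this conditioning.

With probability at least $c$, the lead survives and draws this $(b,\mu)$ and this test. Either a fault intervenes, or all six particles make those draws and the test causes a fault.

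Let $E$ be the event that a fault occurs, or an illegal round begins, by time $m$. Lemma 7 gives
$$\Pr(E)\le C\Pr(\text{fault by }m+T)\le Ck_\tau.\tag{9}$$

**Outside $E$, only a hit spoils the trial.** Suppose $E$ does not occur, so that the labels agree throughout. Common coins, checks, Start and Mask permute all colors alike. By (6), a test applies a common map $w\mapsto\pm w+\text{constant}$.

At Accept or Reject without a hit, the subtracted coordinate is the same for all six particles. The six bits $\beta$ at such an Accept also agree. Otherwise, along the cycle (4) in the current colors, a particle with bit 1 would be followed by one with bit 0, and their colors would coincide. Hence
$$f_\tau\le\Pr(E)+\Pr(\text{hit by }m).$$

Finally, a rejecting hit with no earlier fault or illegal round makes all six colors equal. A rejecting hit by time $m$ therefore implies $E$. Equations (8) and (9) give $\varrho f_\tau\le2\Pr(E)\le Ck_\tau$. ∎

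### C.4 The last window

Let $B_\tau$ be the probability that the worlds form a bad pair at time $\tau$. Let $G_\tau(\eta)$ be the probability that they form the good pair $\eta$. By Lemma 6, it remains to prove $B_{n-2}\ge c\varrho$.

Put $m=n-2-K$. If $m\le0$, the initial bad pair stays in place with probability at least $c$. Assume $m>0$.

**Roles.** Suppose the roles agree at some time up to $m$ with probability at least $1/2$. At the first such time exactly one world is at Wait. By Lemma 5(iii), with probability at least $c$ the worlds reach the same resting state within 8 steps. They then coincide forever, and Lemma 5(i) gives $B_{n-2}\ge c$.

Otherwise, at each time up to $m$, both worlds rest with opposite roles with probability at least $1/2-24\gamma$. Use Lemma 8 for $\tau\ge K$ and the initial bad pair for $\tau<K$. This gives a constant $c_1>0$ with
$$G_\tau(\eta)+B_\tau\ge2c_1\qquad(0\le\tau\le m,\ \eta\text{ good}).\tag{10}$$

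**Choice of window.** Let $\tau_0\ge0$ be least such that $\sum_{\tau=\tau_0}^m f_\tau\le1/2$. A trial ends at once, unspoiled, if all six particles stay in place. Thus $f_\tau\le18\gamma<1/4$, and
$$\tau_0=0\qquad\text{or}\qquad\sum_{\tau=\tau_0}^m f_\tau\ge\tfrac14.\tag{11}$$

**Persistence.** Suppose the pair is bad at a time $\tau\in[\tau_0,n-2]$. We claim that, conditionally on the past, with probability at least $c$ it is bad at $n-2$ and at every joint rest in between.

For $\tau\ge m$, it suffices to stay in place. For $\tau<m$, follow trial $\tau$, then the trial beginning at its end, and so on. Whether a trial is used is determined before its own maps act. The probability that a used trial is spoiled is therefore at most $\sum_{\tau'=\tau_0}^m f_{\tau'}\le1/2$.

If none is spoiled, the worlds have equal labels and equal colors throughout $[\tau,m]$. By Lemma 5(i), this happens and $X_m$ is at rest with probability at least $1/2-12\gamma$. The pair is then bad at $m$, and it may stay in place until $n-2$. This proves the claim.

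**Conclusion.** If $B_\tau\ge c_1$ for some $\tau\in[\tau_0,m]$, persistence gives $B_{n-2}\ge c$. This covers $\tau_0=0$, since $B_0=1$.

Otherwise (10) gives $G_\tau(\eta)\ge c_1$ throughout the window. For each $(\tau,\eta)$, consider the event that the pair is $\eta$ at time $\tau$, its next joint rest is bad and occurs by $n-2$, and it persists from there. These events are disjoint, because $\tau$ is the last good time up to $n-2$. Proposition 10 and (11) yield
$$B_{n-2}\ge c\sum_{\tau=\tau_0}^m k_\tau\ge c\varrho\sum_{\tau=\tau_0}^m f_\tau\ge c\varrho.$$
This proves the first inequality in (2) and completes the proof of Theorem 3. ∎

## D Refinement by independent noise

Let $\Gamma_k$ be the automorphism group of the $D$-ary rooted tree of depth $k$. For $z\in\Gamma_k$ and a first letter $i$, define $z|_i\in\Gamma_{k-1}$ by $z(iv)=z(i)\,z|_i(v)$. Then $|\Gamma_k|=(D!)^{(D^k-1)/(D-1)}$.

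### D.1 Proof of Theorem 4(i)

Choose $f:S\times[D]\to S$ such that $f(x,i)$ has law $P(x,\cdot)$ for uniform $i$. By integrality of transportation polytopes, the minimum defining $\phi_k(x,y)$ is attained by a coupling with entries in $\frac1D\mathbb Z$. That coupling is the law of $(f(x,i),f(y,\sigma(i)))$ for some permutation $\sigma=\sigma_{k,x,y}$ of $[D]$. Define $\chi_{k,x,y}\in\Gamma_k$ recursively by
$$\chi_{k,x,y}(iv)=\sigma(i)\ \chi_{k-1,f(x,i),f(y,\sigma(i))}(v).$$

With $k$ steps left, let the tag encode an element $z\in\Gamma_k$ and an unused uniform remainder. This is possible because $|\Gamma_k|$ divides $M$. We maintain the invariant
$$z_X=z_Y\circ\chi_{k,X,Y}.\tag{12}$$
Initially, choose $z_Y$ uniformly and define $z_X$ by (12). Both are uniform given $(X_0,Y_0)$.

At each step draw independent uniform $j\in[D]$ and $U\in\Gamma_{k-1}$, shared by all states. Use the map
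$$(x,z)\mapsto\big(f(x,i),\ U\circ z|_i\big),\qquad i=z^{-1}(j).$$
For every $(x,z)$, the index $i$ and the new tag are independent and uniform. The marginals are therefore correct.

By (12), $i_Y=\sigma(i_X)$ and $z_X|_{i_X}=z_Y|_{i_Y}\circ\chi_{k-1,X',Y'}$, where $(X',Y')$ is the next pair. Thus (12) is preserved, and the pair follows an optimal coupling in (1) at every step. The expected cost is $V_n^{\rm pair}$. ∎

### D.2 Proof of Theorem 4(ii)

The first Grigorchuk group acts on binary words and has generators $\mathsf a,\mathsf b,\mathsf c,\mathsf d$. The generator $\mathsf a$ flips the first bit and fixes the rest. The others fix the first bit, and their sections at $(0,1)$ are $(\mathsf a,\mathsf c)$, $(\mathsf a,\mathsf d)$ and $(\mathrm{id},\mathsf b)$, respectively. For $k\ge3$, the induced permutation group on $\{0,1\}^k$ has order $2^{5\cdot2^{k-3}+2}$ (de la Harpe, 2000, Chapter VIII).

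**Chain.** Let $\chi$ range over the four generators and the identity. World $X$ uses *ports* $O$ and $x_\chi$. World $Y$ uses ports $y_\chi$ and $y'_\chi$. Each state also holds a parity bit, initially 0.

A stage takes two steps. First the chain draws and records a fair bit $i$. Then, with probability $3/4$, it freezes forever, keeping its port, bit and parity. Otherwise it forgets the bit, toggles the parity and replaces the port's index $\chi$ by $\chi|_i$. Port $O$ stays fixed. There are $16\cdot2\cdot5=160$ states.

**Entrance and cost.** The entrance is uniform on the twenty *links*
$$(O,y_\chi),\quad(x_\chi,y_\chi),\quad(x_\chi,y'_\chi),\quad(O,y'_\chi).$$
The link $(x_{\mathsf a},y'_{\mathsf a})$ demands opposite bits, and all others demand equal bits. The cost is 1 for a frozen $X$-state and a frozen $Y$-state whose parities differ, or whose ports form a link with a violated demand. It is 0 otherwise.

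Meeting a demand carries a link to a link of the same form. Meeting all demands and freezing simultaneously costs nothing, so $V_n^{\rm pair}=0$.

**Counting tags.** Suppose a mechanism and an initial tag coupling have cost zero at horizon $2k+2$. A first violated demand is followed by joint freezing with probability at least $1/2$. If one world freezes alone, the other freezes one stage later with probability $3/4$, at the other parity. Hence, almost surely, all demands are met and freezing is simultaneous during the first $k$ stages.

For each initial refined state $v$, let $\xi_v$ be the bit string its particle draws in those stages. Let $(v,v')$ have positive entrance probability. Then almost surely $\xi_{v'}=\chi(\xi_v)$ if the link is $(x_\chi,y'_\chi)$, and $\xi_{v'}=\xi_v$ for the other links.

Tags are uniform given the link, so every refined state over either end of a link has such a partner. Follow the path $O,y_\chi,x_\chi,y'_\chi,O$. For every tag $z$ and generator $\chi$, this gives a tag $z'$ with
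$$\xi_{(O,z')}=\chi(\xi_{(O,z)})\quad\text{almost surely}.$$
Iterating from a fixed tag $z$ gives such a tag $z'$ for every group element.

The string $\xi_{(O,z)}$ takes every value in $\{0,1\}^k$ with positive probability. Elements acting differently on $\{0,1\}^k$ therefore need different tags. Thus $M\ge2^{5\cdot2^{k-3}+2}$. ∎
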